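# Which Losses Keep the Neural Tangent Kernel Constant until Convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the neural tangent kernel (NTK) of a wide network stays constant during training depends on the loss. Existing proofs of constancy until convergence treat one loss at a time or need a convexity-type inequality, which self-supervised losses typically lack. We characterise the losses for which constancy holds. Say that a loss *pulls outward* if, at arbitrarily large outputs, its negative gradient makes a uniformly acute angle with the output vector. We prove a dichotomy for all locally Lipschitz losses definable in an o-minimal structure, and for smooth or ReLU networks of any depth. Without outward pull, the NTK stays asymptotically constant for all time under every well-conditioned descent method. With outward pull, some such method changes the NTK by a constant at every large width, with probability bounded away from zero. For plain gradient flow we give a second exact criterion: the weights stay within a width-independent distance of their initial values, uniformly over bounded initial outputs, if and only if the limiting kernel machine has no divergent trajectory. SimCLR, Barlow Twins, VICReg and the spectral contrastive loss have no outward pull, so their NTKs remain constant until convergence.

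## 1 Introduction

Self-supervised learning (SSL) trains an encoder by prescribing how the embeddings of related inputs should be arranged. Its methods differ mainly in the loss. SimCLR compares cosine similarities (Chen et al., 2020), Barlow Twins and VICReg constrain second moments (Zbontar et al., 2021; Bardes et al., 2022), and the spectral contrastive loss factorises an augmentation graph (HaoChen et al., 2021). Much of the theory of these methods replaces the encoder by a kernel machine (Kiani et al., 2022; Simon et al., 2023). The usual justification is that the NTK of a wide network barely moves (Jacot et al., 2018; Lee et al., 2019).

The NTK does barely move as long as the weights satisfy

$$\|\theta(t)-\theta(0)\|\le R \tag{1}$$

with $R$ independent of the width $M$ (Liu et al., 2020). Whether (1) holds depends on the loss. Anil, Esser and Ghoshdastidar (2024) exhibited a dot-product contrastive loss whose NTK blows up within time $\log M$. For cosine similarity losses, they showed that the NTK changes little during $M^{1/6}$ steps. They left open *when (1) holds for an arbitrary loss*, and *whether constancy under cosine similarity lasts until convergence*.

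For general smooth losses, the kernel approximation is known on finite time intervals (Chizat et al., 2019). Results for all time assume strong convexity, or a Polyak–Łojasiewicz or Kurdyka–Łojasiewicz inequality that leads to the global minimum (Chizat et al., 2019; Liu et al., 2022; Buskulic et al., 2024). For cross-entropy the NTK does not remain constant (Yu et al., 2025), but label smoothing or regularisation restores constancy (Plenk et al., 2026). The closest result in SSL is due to Fleissner et al. (2025). They treat two-layer networks under an idealised Barlow Twins loss, from an initial loss below one down to a fixed tolerance. They list deep networks, VICReg and a rigorous treatment of ReLU as future work.

**Motivation and Contributions.** These results do not identify the property of a loss that is responsible for constancy. We identify it, allowing saddle points, spurious minima, unbounded sublevel sets and kinks.

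1. In Section 3 we give two necessary and sufficient conditions.

   *Observation 1:* The NTK stays constant under all well-conditioned descent methods if and only if the loss $L$, as a function of the vector $u$ of training outputs, satisfies
   $$\limsup_{\|u\|\to\infty}\ \cos\angle\big(u,-\nabla L(u)\big)\le 0 .$$
   This condition does not involve the kernel, the depth or the activation.

   *Observation 2:* Under plain gradient flow, (1) holds for all time, uniformly over bounded initial outputs, if and only if every trajectory of the limiting kernel machine is bounded.

2. In Section 4 we apply the first condition.

   *Observation 1:* SimCLR, Barlow Twins, VICReg and the spectral contrastive loss satisfy it.

   *Observation 2:* For cosine similarity, the answer depends on how division by zero is avoided. Dividing an embedding $y$ by $\max(\|y\|,\delta)$ always gives constancy until convergence. Dividing by $\|y\|+\delta$, as Anil et al. do, does not.

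Our tools come from tame geometry. Gradient trajectories of a definable function that stay in a given bounded set have uniformly bounded length (Kurdyka, 1998; D'Acunto and Kurdyka, 2021). Josz (2023) showed that boundedness of all gradient trajectories implies uniform length bounds and passes to gradient descent. These results take boundedness as a hypothesis. Our main mathematical step, Theorem 11, decides it for all descent curves. The proof separates radial from angular motion, as is done in work on Thom's gradient conjecture (Kurdyka et al., 2000; Do et al., 2026). All proofs are in the appendix.

## 2 Preliminaries and Problem Setup

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. We write $\partial$ for the Clarke subdifferential or Jacobian, which is the ordinary derivative for $C^1$ maps. The data, the loss and the depth are fixed while $M\to\infty$. Constants may depend on all three, but never on $M$ or on time.

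### 2.1 Losses

Let $x_1,\dots,x_N\in\mathbb R^D\setminus\{0\}$ list all training inputs, including augmented views. Their embeddings in $\mathbb R^Z$ form a vector $u\in\mathbb R^n$, where $n=NZ$. A loss is a function $L:\mathbb R^n\to\mathbb R$. Any labels or pairings are part of $L$.

**Assumption 1 (Tame loss).** *$L$ is locally Lipschitz and definable in an o-minimal structure on the real field.*

Every function built from finitely many arithmetic operations, roots, exponentials, logarithms and maxima is definable in such a structure (Wilkie, 1996).

### 2.2 Embedding Function

The network has $H\ge1$ hidden layers of width $M$. With $a^0=\sqrt M\,x$, put

$$h^l=\frac{W^la^{l-1}}{\sqrt M},\qquad a^l=\phi(h^l),\qquad f(x;\theta)=h^{H+1}\in\mathbb R^Z .$$

The vector $\theta$ collects all weights, and its initial value $\theta_0$ has independent $\mathcal N(0,1)$ entries. The case $H=1$ is the model of Anil et al. (2024).

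Let $F(\theta)=(f(x_i;\theta))_{i\le N}$ and $u_0=F(\theta_0)$. Let $J_0$ be the Jacobian of $F$ at $\theta_0$, so that $K_0=J_0J_0^\top$ is the initial NTK. Let $\Sigma_M$ be the initial Gram matrix of the vectors $a^H(x_i)/\sqrt M$.

**Assumption 2 (Activation).** *$\phi$ is ReLU, or it is non-constant and real analytic with $\phi'$ and $\phi''$ bounded.*

We call the second case *smooth*. In both cases $\Sigma_M$ and $K_0$ converge in probability to deterministic matrices $\Sigma$ and $K^*$, and the same holds after adding finitely many test inputs (Yang, 2020).

**Assumption 3 (Non-degenerate data).** *$\Sigma$ is positive definite.*

This standard assumption holds for pairwise non-parallel inputs and non-polynomial $\phi$ (see Carvalho et al., 2024). Given the hidden layers, $u_0\sim\mathcal N(0,\Sigma_M\otimes I_Z)$. Hence the law of $u_0$ converges in total variation to a Gaussian with full support.

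### 2.3 Training and Constancy of the NTK

We measure the change in the NTK by

$$\Delta(\theta)=\max_{J\in\partial F(\theta)}\|JJ^\top-K_0\| .$$

Put $\nu_M=M^{-1/2}\sqrt{\log M}$ in the smooth case and $\nu_M=M^{-1/6}\sqrt{\log M}$ for ReLU. Estimates of the following kind are well known (Lee et al., 2019; Liu et al., 2020). We include a proof that covers both cases.

**Lemma 4 (Jacobian near initialisation).** *There are a constant $\sigma\ge2$ and events $E_M$, with $\mathbb P(E_M)\to1$, on which the following hold. No hidden pre-activation vanishes at $\theta_0$, and*
$$\|J_0\|\le\sigma/2,\qquad K_0\succeq\Sigma_M\otimes I_Z\succeq4\sigma^{-2}I,\qquad\|K_0-K^*\|=o(1).$$
*For each fixed $R$ and all large $M$, whenever $\|\theta-\theta_0\|\le R$, $J\in\partial F(\theta)$ and $g\in\mathbb R^n$,*
$$\|J-J_0\|=O(\nu_M),\qquad\Delta(\theta)=O(\nu_M),\qquad\sigma^{-1}\|g\|\le\|J^\top g\|\le\sigma\|g\|. \tag{2}$$

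A *gradient* at $\theta$ is a vector $v=J^\top g$ with $J\in\partial F(\theta)$ and $g\in\partial L(F(\theta))$. *Gradient flow* is $\dot\theta=-v$. If $F$ or $L$ is $C^1$, solutions exist and can be continued while they remain bounded (Aubin and Cellina, 1984, Chapter 2). We describe other optimisers by the classical angle condition (see Absil et al., 2005).

**Definition 5 (Descent paths and curves).** *Let $\kappa\ge1$. A locally absolutely continuous path $\theta(t)$ starting at $\theta_0$ is a $\kappa$-descent path if, at almost every $t$ with $\dot\theta\ne0$, some gradient $v\ne0$ satisfies*
$$-\langle v,\dot\theta\rangle\ge\kappa^{-1}\|v\|\,\|\dot\theta\| .$$
*A $\kappa$-descent curve $u(t)$ in $\mathbb R^n$, with any starting point, is defined in the same way with $0\ne g\in\partial L(u)$ in place of $v$.*

Every flow $\dot\theta=-\eta_tP_tv$ with $\eta_t\ge0$ and $\kappa^{-1}I\preceq P_t\preceq I$ is a $\kappa$-descent path. This covers learning-rate schedules, clipping, and adaptive or layer-wise rates with bounded ratios. Conversely, for unit vectors with $\langle v,w\rangle\ge1/\kappa$, the matrix $I-vv^\top+ww^\top/\langle v,w\rangle$ maps $v$ to $w$ and has condition number bounded in terms of $\kappa$. Descent paths are therefore the gradient flows with well-conditioned preconditioners.

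## 3 On the Constancy of NTKs under Arbitrary Losses

### 3.1 The NTK Stays Constant Exactly When the Loss Has No Outward Pull

Let $\Gamma$ be the set of pairs $(u,g)$ with $0\ne g\in\partial L(u)$.

**Definition 6 (Outward pull).** *The pull of $(u,g)\in\Gamma$, for $u\ne0$, is*
$$\pi(u,g)=-\frac{\langle u,g\rangle}{\|u\|\,\|g\|}.$$
*The loss pulls outward if there are $(u_j,g_j)\in\Gamma$ with $\|u_j\|\to\infty$ and $\inf_j\pi(u_j,g_j)>0$. Otherwise it is pull-free.*

Only the direction of the gradient enters this definition. An exponentially small gradient can pull outward.

**Theorem 7 (Dichotomy for the constancy of the NTK).** *Let Assumptions 1–3 hold.*

*(a) Suppose $L$ is pull-free. For all $\kappa\ge1$ and $\rho>0$ there is $R$ such that, for all large $M$, with probability at least $1-\rho$, every $\kappa$-descent path satisfies*
$$\int\|\dot\theta\|\,dt\le R\qquad\text{and}\qquad\sup_t\Delta(\theta(t))=O(\nu_M).$$
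*The integral and the supremum extend over the entire training time.*

*(b) Suppose $L$ pulls outward. There are $\kappa\ge1$ and $\rho>0$ such that, for all large $M$, with probability at least $\rho$, some $\kappa$-descent path reaches $\Delta(\theta(t))=1$.*

In part (a) the weights converge, because their path has finite length. Part (b) uses the same network and the same Gaussian initialisation, and its path trains only the last layer. Part (a) also holds in discrete time, with a step size that does not shrink with the width.

**Corollary 8 (Gradient descent).** *In Theorem 7(a), suppose also that $\nabla L$ is locally Lipschitz. There are $\eta,R>0$ such that, for all large $M$, with probability at least $1-\rho$, every sequence*
$$\theta_{k+1}=\theta_k-\eta_kP_kv_k,\qquad0\le\eta_k\le\eta,\qquad\kappa^{-1}I\preceq P_k\preceq I,$$
*with $v_k$ a gradient at $\theta_k$, satisfies $\sum_k\|\theta_{k+1}-\theta_k\|\le R$ and $\sup_k\Delta(\theta_k)=O(\nu_M)$. If $\sum_k\eta_k=\infty$, the outputs converge to a critical point of $L$.*

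### 3.2 Descent Curves Are Bounded Exactly When There Is No Outward Pull

While (2) holds, the outputs follow a descent curve in $\mathbb R^n$, whose dimension does not depend on $M$. The difficulty is that a descent curve can move away from the origin even where the pull is zero or negative. We bound these two sources of growth separately. This subsection uses only Assumption 1.

For $B,\epsilon>0$ and $0<R_1<R_2$, define, with $\sup\emptyset=0$,

$$\psi_B(s)=\sup\Big\{\frac1{\|g\|}:(u,g)\in\Gamma,\ L(u)=s,\ \|u\|\le B\Big\},$$

$$\tilde\psi(s)=\sup\Big\{\frac1{\|u\|\|g\|}:(u,g)\in\Gamma,\ L(u)=s,\ R_1\le\|u\|\le R_2,\ |\pi(u,g)|\le\epsilon\Big\}.$$

**Lemma 9 (Distance travelled per unit of loss).** *There is $C_0\ge1$, depending only on $L$, such that*
$$\int_{\mathbb R}\psi_B\le C_0B,\qquad\int_{\mathbb R}\tilde\psi\le C_0\Big(1+\epsilon\log\frac{R_2}{R_1}\Big).$$

The first bound is essentially the "talweg" estimate of D'Acunto and Kurdyka (2021). The second adapts their argument to a logarithmic scale, and shows that points of nearly zero pull account for little growth in $\log\|u\|$. The next lemma handles negative pull.

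**Lemma 10 (Little growth against an inward pull).** *After enlarging $C_0$, the following holds for every $\epsilon>0$. Let $S\subset\Gamma$ consist of pairs with $\pi<-\epsilon$. Suppose that $\|u\|<\|u'\|$ implies $L(u)\ge L(u')$ for all $(u,g),(u',g')\in S$. Then $\{\log\|u\|:(u,g)\in S\}$ has outer measure at most $C_0/\epsilon$.*

We apply both lemmas to the points at which a curve reaches each radius for the first time.

**Theorem 11 (Boundedness of descent curves).**

*(a) If $L$ is pull-free, then for each $\kappa$ there is $R_1>0$ such that every $\kappa$-descent curve satisfies*
$$\sup_t\|u(t)\|\le e^{6\kappa C_0^2}\max\{\|u(0)\|,R_1\}.$$

*(b) If $L$ pulls outward, then for some $\kappa$ every point of a non-empty open set starts an unbounded $\kappa$-descent curve. Moreover, the sequence in Definition 6 can be chosen within a sublevel set of $L$.*

### 3.3 Under Plain Gradient Flow, the Kernel Machine Decides

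We return to Assumptions 1–3 and fix the optimiser to be gradient flow. Its infinite-width counterpart is the *kernel flow*

$$\dot{\bar u}=-K^*\nabla L(\bar u). \tag{3}$$

**Theorem 12 (Exact condition for gradient flow).** *Let $\nabla L$ be locally Lipschitz.*

*(a) Suppose every solution of (3) is bounded forward in time. For each $b$ there is $R$ such that, for all large $M$, on the event $E_M\cap\{\|u_0\|\le b\}$, every gradient flow trajectory has length at most $R$ and satisfies $\sup_t\Delta(\theta(t))=O(\nu_M)$.*

*(b) Otherwise there is $b$ with the following property. For every $R$, with probability bounded away from zero as $M\to\infty$, we have $\|u_0\|\le b$ and every maximal gradient flow trajectory violates (1).*

Part (a) rests on an extension of Lemma 1 of Josz (2023) to kernels that vary in time. When the loss has no minimiser, gradient flow itself moves the NTK by a constant.

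**Proposition 13 (Losses without a minimiser).** *If $L$ does not attain its infimum, then it pulls outward. Suppose in addition that $L$ is $C^1$ and $\phi$ is ReLU. Then, with probability bounded away from zero as $M\to\infty$, every maximal gradient flow trajectory satisfies $\sup_t\Delta(\theta(t))\ge2\sigma^{-2}$.*

Finally, we compare the learned function with the kernel machine. For a test input $x\ne0$, let $K^*_x\in\mathbb R^{Z\times n}$ be the limiting NTK between $x$ and the training inputs. The *NTK interpolant* of outputs $u$ is

$$\mathcal I_u(x)=f(x;\theta_0)+K^*_x(K^*)^{-1}(u-u_0).$$

**Proposition 14 (Kernel approximation for all time).** *Let $\nabla L$ be locally Lipschitz, and fix $x\ne0$ and $R,\tau>0$. Outside an event of probability $o(1)$, every gradient flow trajectory, with outputs $u(t)$, has the following properties.*

*(a) If its length is at most $R$, then $\sup_t\|f(x;\theta(t))-\mathcal I_{u(t)}(x)\|\le\tau$.*

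*(b) If the solution of (3) from $u_0$ converges to a local minimiser of $L$, then $\sup_t\|f(x;\theta(t))-\mathcal I_{\bar u(t)}(x)\|\le\tau$.*

The minimiser in (b) need not be isolated. This matters in SSL, where losses are often invariant under rotations of the embeddings.

## 4 On the Losses of Self-Supervised Learning

Write the outputs as a matrix $U\in\mathbb R^{N\times Z}$ with rows $y_i$. For methods with two views, let $X$ and $Y$ be the two halves of $U$, with columns $X_j$ and $Y_j$. Let $A$ be a symmetric matrix encoding the pairs. All losses below are taken to satisfy Assumption 1.

**Proposition 15 (Classification of common losses).** *The following losses are pull-free.*

1. *Cosine similarity losses, including InfoNCE and SimCLR: any function of the vectors $y_i/\max(\|y_i\|,\delta)$. Any other normalisation that equals $y/\|y\|$ for $\|y\|>\delta$ is allowed, including smooth ones.*
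2. *Barlow Twins, either as a function of the centred columns of $X$ and $Y$ normalised in this way, or in the idealised form $\|U^\top AU-I\|_F^2$.*
3. *VICReg, namely*
$$\lambda\|X-Y\|_F^2+\sum_{V\in\{X,Y\}}\Big(\sum_jp(\operatorname{Var}V_j)+\mu\sum_{i\ne j}\operatorname{Cov}(V_i,V_j)^2\Big),$$
*where $\lambda>0$, $\mu\ge0$, and the penalty $p\ge0$ vanishes on $[1,\infty)$.*
4. *Coercive losses. These include the spectral contrastive loss, which is $\|A-UU^\top\|_F^2$ up to row scalings and a constant.*
5. *Convex losses, and positively homogeneous losses of positive degree, that attain their infimum.*

*If $A$ has a positive eigenvalue, the linear contrastive loss $-\operatorname{Tr}(\hat U^\top A\hat U)$ has no minimiser and pulls outward. This holds both for $\hat U=U$ and for $\hat U$ with rows $y_i/(\|y_i\|+\delta)$.*

With Theorem 7 and Proposition 13, this answers the question of Anil et al. (2024) about the NTK at convergence. For the normalisation in item 1, constancy holds until convergence at every depth. For their normalisation, it already fails with non-vanishing probability under gradient flow for the linear loss and ReLU activation used in their experiments. The two normalisations can be made arbitrarily close, but the second always rewards a further increase in norm.

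Items 2 and 3 give constancy in the settings proposed by Fleissner et al. (2025), with no condition on the initial loss and no stopping tolerance. Item 5 and Proposition 13 give a simple rule for convex or homogeneous $C^1$ losses: gradient flow keeps the NTK of a ReLU network asymptotically constant for all time, with probability tending to one, if and only if the loss has a minimiser. In general a minimiser does not rule out outward pull, as $u^2/(1+u^4)$ shows.

## 5 Further discussion and open problems

**Scope of the assumptions:** The proof of Theorem 7(a) uses the network only through Lemma 4, the chain rule and the boundedness of $u_0$ in probability. It applies to any architecture with these properties. Tameness cannot be replaced by smoothness in our argument, since smooth functions can have bounded gradient trajectories of infinite length (Absil et al., 2005). We do not cover momentum, minibatch noise or weight decay, and we do not claim that the limit is a global minimiser.

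**Open problem (Dependence on the sample size):** The constant $C_0$ counts pieces of definable curves and is not explicit. Unlike the short-time bound of Anil et al. (2024), our results therefore require $N$ to be fixed. Does a width polynomial in $N$ suffice for constancy until convergence under InfoNCE?

**Open problem (Typical initialisations):** The divergent solutions of (3) may start from a set of measure zero. Theorem 12(b) then rules out a uniform radius in (1), but the NTK could still be constant with probability tending to one. Our results do not settle this case for plain gradient flow.

## Appendix A Proofs

We use five standard facts. For the first three, see van den Dries (1998).

- **(F1)** Anything described by a first-order formula in definable objects is definable. This includes $\Gamma$. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- **(F2) Definable choice.** One can choose a point from each member of a definable family of non-empty sets, as a definable function of the parameters.
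- **(F3) Uniform monotonicity.** Let $\gamma_p$ be a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^d$. There is $k$, independent of $p$, such that each domain splits into at most $k$ *pieces*. Each piece is a point, or an open interval on which $\gamma_p$ is $C^1$ with monotone coordinates.
- **(F4) Chain rule** (Davis et al., 2020, Theorem 5.8). If $u(t)$ is locally absolutely continuous, then for almost every $t$ we have $\frac d{dt}L(u)=\langle g,\dot u\rangle$ for all $g\in\partial L(u)$.
- **(F5)** $L$ takes finitely many values on $\{u:0\in\partial L(u)\}$ (Bolte et al., 2007, Corollary 9).

On one piece in (F3), a curve in a ball of radius $B$ in $\mathbb R^n$ has length at most $2nB$. By (F4), the loss is non-increasing along descent curves. Along any locally absolutely continuous path of weights, $\dot u=J\dot\theta$ for all $J\in\partial F(\theta)$ at almost every time. For ReLU, this follows by applying (F4) to the semialgebraic coordinates of $F$.

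### A.1 Lemma 4 [Jacobian near initialisation]

Fix an input and an output coordinate $z$, and set $\phi'(0)=0$ for ReLU. Backpropagation starts from $d^{H+1}=e_z$ and computes

$$c^l=\frac{(W^{l+1})^\top d^{l+1}}{\sqrt M},\qquad d^l=\phi'(h^l)\odot c^l,\qquad\nabla_{W^l}f_z=\frac{d^l(a^{l-1})^\top}{\sqrt M}. \tag{4}$$

A subscript $0$ denotes initial values. With probability tending to one, the following hold for a constant $C$, all training inputs, all $z$ and all relevant layers.

1. $\|W_0^l\|\le3\sqrt M$, by the usual bound for Gaussian matrices.
2. $C^{-1}\le\|a_0^l\|/\sqrt M\le C$, by the law of large numbers applied layer by layer.
3. No entry of a hidden pre-activation $h_0^l$ is zero, and at most $CM^{2/3}$ entries have absolute value at most $M^{-1/3}$. Indeed, given the previous layers, these entries are independent Gaussians with variance bounded below.
4. $\|c_0^l\|_\infty\le C\sqrt{(\log M)/M}$. Indeed, $c_0^l=Qw/\sqrt M$, where $w$ is row $z$ of $W_0^{H+1}$, and $Q$ depends only on the hidden layers and has bounded norm. Each entry is therefore conditionally Gaussian with variance $O(1/M)$.

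These bounds give $\|d_0^l\|=O(1)$ and $\|J_0\|=O(1)$. The last layer contributes $\Sigma_M\otimes I_Z$ to $K_0$. Together with the convergence of $\Sigma_M$ and $K_0$, this defines $E_M$ and $\sigma$.

Now let $\|\theta-\theta_0\|\le R+1$. Induction over the layers shows that $\|h^l-h_0^l\|$ and $\|a^l-a_0^l\|$ are $O(1)$. In the smooth case, $\|\phi'(h^l)-\phi'(h_0^l)\|=O(1)$ follows. For ReLU, an entry of $\phi'(h^l)$ changes only if the pre-activation started within $M^{-1/3}$ of zero or moved by at least $M^{-1/3}$. There are $O(M^{2/3})$ such entries, so the same norm is $O(M^{1/3})$. In both cases,

$$\|d^l-d_0^l\|\le C'\|d^{l+1}-d_0^{l+1}\|+O(M^{-1/2})+\|\phi'(h^l)-\phi'(h_0^l)\|\,\|c_0^l\|_\infty .$$

The last term is $O(\nu_M)$. By downward induction, the Jacobian given by (4) is within $O(\nu_M)$ of $J_0$.

Along any line segment, (4) gives the derivative of $F$ at almost every point. For ReLU this holds because each pre-activation is piecewise polynomial along the segment. Thus $F(\theta)-J_0\theta$ is $O(\nu_M)$-Lipschitz on the ball of radius $R+1$. This proves the first bound in (2) for all Clarke Jacobians. The other two follow because the singular values of $J_0$ lie in $[2/\sigma,\sigma/2]$. ∎

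### A.2 Lemma 9 [Distance travelled per unit of loss]

Let $T>0$. For each $s$ with $\psi_B(s)>0$, choose a pair $(\gamma(s),g(s))$ that is admissible in the definition of $\psi_B(s)$ and satisfies

$$1/\|g(s)\|\ge\tfrac12\min\{\psi_B(s),T\}.$$

By (F2), the choice can be made definably in $(s,B,T)$. By (F3), $\gamma$ has at most $k$ pieces, with $k$ independent of $B$ and $T$. Since $L(\gamma(s))=s$, (F4) gives $\langle g,\gamma'\rangle=1$, and so $1/\|g\|\le\|\gamma'\|$, almost everywhere. Therefore

$$\int\min\{\psi_B,T\}\le2\int\|\gamma'\|\le4knB .$$

Letting $T\to\infty$ proves the first bound.

For the second bound, make the analogous choice for $\tilde\psi$, definably in $(s,R_1,R_2,\epsilon,T)$. Write $\gamma=r\omega$ with $\|\omega\|=1$, and apply (F3) to $(r,\omega)$. The identity $\langle g,\gamma'\rangle=1$ gives

$$\frac1{r\|g\|}=\Big\langle\frac g{\|g\|},\omega'\Big\rangle-\pi(\gamma,g)\frac{r'}r\le\|\omega'\|+\epsilon\frac{|r'|}r .$$

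On each piece, $r$ is monotone with values in $[R_1,R_2]$. The right side therefore has integral at most $2n+\epsilon\log(R_2/R_1)$ there. The number of pieces is bounded independently of all parameters. Sum over them and let $T\to\infty$. ∎

We record a consequence. Along a $\kappa$-descent curve with $\|u\|\le B$, put $s(t)=L(u(t))$. Then $\|\dot u\|\le\kappa\,\psi_B(s)(-\dot s)$ almost everywhere. Since $s$ is monotone and absolutely continuous, we may change variables. If the loss stays in $[s_1,s_2]$, this gives

$$\text{length}\le\kappa\int_{s_1}^{s_2}\psi_B(s)\,ds. \tag{5}$$

### A.3 Lemma 10 [Little growth against an inward pull]

Let $\Gamma_\epsilon$ be the set of pairs in $\Gamma$ with $\pi<-\epsilon$.

**Step 1: one monotone piece.** Let $(r\omega,g)$ be a curve in $\Gamma_\epsilon$, with $\|\omega\|=1$, parametrised by an interval. Suppose that $r$ and the coordinates of $\omega$ are $C^1$ and monotone, that $r$ is non-decreasing, and that $L(r\omega)$ is non-increasing. By (F4), almost everywhere,

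$$0\ge\langle g,r'\omega+r\omega'\rangle\ge\|g\|\,\big(\epsilon r'-r\|\omega'\|\big).$$

Hence $\log r$ increases by at most $\epsilon^{-1}\int\|\omega'\|\le2n/\epsilon$.

**Step 2: one level.** Let

$$T_s=\{\|u\|:(u,g)\in\Gamma_\epsilon,\ L(u)=s\}.$$

For each $r\in T_s$, choose a pair in $\Gamma_\epsilon$ of radius $r$ and loss $s$, definably in $(r,s,\epsilon)$. Regard the chosen point $r\omega$ as a curve parametrised by $r$. By (F3) applied to $\omega$, the set $T_s$ splits into at most $k$ pieces, uniformly in $s$ and $\epsilon$. Step 1 applies on each piece, since the loss is constant. So $T_s$ has at most $k$ connected components, and $\log r$ varies by at most $2nk/\epsilon$ on each.

**Step 3: across levels.** Let $j\le k$. For each $s$ such that $T_s$ has at least $j$ components, choose a pair in $\Gamma_\epsilon$ of loss $s$ whose radius $r_j(s)$ lies in the $j$-th component from the left. This condition is first-order, so the choice can be made definably in $(s,\epsilon)$. Apply (F3) to the radius and direction of the chosen point, as functions of $s$. We obtain at most $k'$ pieces, uniformly in $\epsilon$ and $j$. If $s'\le s$ lie in the same piece, then

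$$\log r_j(s')-\log r_j(s)\le2n/\epsilon .$$

This is immediate if $r_j$ is non-decreasing in $s$. Otherwise it is Step 1 with parameter $-s$.

**Step 4: covering $S$.** Label each $(u,g)\in S$ by the index $j$ of the component of $T_{L(u)}$ that contains $\|u\|$, and by the piece for $r_j$ that contains $L(u)$. There are at most $kk'$ labels. Suppose two pairs share a label and $\|u\|<\|u'\|$. Then $L(u')\le L(u)$, so Steps 2 and 3 give

$$\log\|u'\|-\log\|u\|\le(4nk+2n)/\epsilon .$$

The set in the lemma is therefore covered by $kk'$ intervals of this length. ∎

### A.4 Theorem 11 [Boundedness of descent curves]

**(a)** Put $\epsilon=1/(2\kappa C_0)$. Since $L$ is pull-free, there is $R_1>0$ such that $\pi(u,g)\le\epsilon$ whenever $\|u\|\ge R_1$. Replace $R_1$ by $\max\{R_1,\|u(0)\|\}$. Suppose that the curve reaches a radius $R_2>R_1$, and stop it there. Put

$$\ell=\log(R_2/R_1),\qquad s(t)=L(u(t)),\qquad y(t)=\log\max\{\|u(t)\|,R_1\}.$$

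The function $y$ is absolutely continuous. For any measurable set $Q$ of times, $y(Q)$ therefore has outer measure at most $\int_Q|\dot y|$.

Call a time $t$ *good* if $\dot u(t)$ exists and is non-zero, (F4) holds at $t$, and some $g_t$ satisfies the angle condition. For $r\in(R_1,R_2]$, let $t(r)$ be the first time at which $\|u\|=r$. We divide the values $\log r$ into three classes.

*The time $t(r)$ is not good.* We have $\dot y=0$ at almost every time that is not good. This class therefore has measure zero.

*The time $t(r)$ is good and $\pi(u,g_t)<-\epsilon$ there.* The time $t(r)$ increases with $r$, and $s$ is non-increasing. Lemma 10 applies to these pairs and bounds the outer measure of this class by $C_0/\epsilon$.

*The time $t(r)$ is good and $\pi(u,g_t)\ge-\epsilon$ there.* Then $|\pi|\le\epsilon$ by the choice of $R_1$. At such a time,

$$\frac{\|\dot u\|}{\|u\|}\le\frac{\kappa(-\dot s)}{\|u\|\|g_t\|}\le\kappa\,\tilde\psi(s)(-\dot s).$$

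Let $Q$ be the measurable set of good times at which $\|u\|\ge R_1$ and $\|\dot u\|/\|u\|\le\kappa\tilde\psi(s)(-\dot s)$. The class is contained in $y(Q)$. By Lemma 9, its outer measure is at most

$$\kappa\int\tilde\psi(s(t))(-\dot s(t))\,dt\le\kappa C_0(1+\epsilon\ell).$$

The three classes cover an interval of length $\ell$. Hence

$$\ell\le2\kappa C_0^2+\kappa C_0+\ell/2,$$

which gives $\ell\le6\kappa C_0^2$.

**(b)** For some $\epsilon\in(0,1/2]$, the set of radii of pairs with $\pi\ge2\epsilon$ is unbounded. It is definable, so it contains a half-line. For each large $r$, choose such a pair $(\gamma(r),g(r))$ definably, with $\gamma(r)=r\omega(r)$ and $\|\omega\|=1$.

By (F3), on a smaller half-line $\omega$ is $C^1$ with finite length, and $r\|\omega'\|$ is monotone. The limit of $r\|\omega'\|$ must be zero, since $\int dr/r$ diverges. Thus, for large $r$, the derivative $\gamma'=\omega+r\omega'$ satisfies

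$$\|\gamma'\|\le2,\qquad-\langle g,\gamma'\rangle\ge\epsilon\|g\| .$$

So a tail of $\gamma$ is an unbounded $(2/\epsilon)$-descent curve. In particular, this tail lies in a sublevel set.

Choose $r_0$ in the tail at which (F4) holds, and put $p=\gamma(r_0)$ and $\xi=\gamma'(r_0)$. There is $a>0$ such that $\langle g,\xi\rangle=-a$ for all $g\in\partial L(p)$. The map $\partial L$ is locally bounded and has closed graph. Hence $\langle g,\xi'\rangle\le-a/2$ for all $g\in\partial L(u)$, all $u$ near $p$ and all $\xi'$ near $\xi$.

For a small fixed $\tau>0$, the points $p-\tau\xi'$ fill an open set. The segments from these points to $p$ satisfy the angle condition with a common constant. Follow each segment by the tail of $\gamma$. ∎

### A.5 Theorem 7 [Dichotomy for the constancy of the NTK]

We first pass from bounded outputs to bounded weights.

**Lemma 16.** *Fix $\kappa$ and $B$, and put $R=\kappa\sigma C_0B$. For large $M$, the following holds on $E_M$. If the outputs of a $\kappa$-descent path satisfy $\|u\|\le B$ until the path first reaches distance $R+1$ from $\theta_0$, then the whole path has length at most $R$.*

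*Proof.* Until that time, (2) holds with radius $R+1$. With $s(t)=L(u(t))$, at almost every time with $\dot\theta\ne0$,

$$-\dot s=-\langle J^\top g,\dot\theta\rangle\ge\frac{\|g\|\,\|\dot\theta\|}{\kappa\sigma}. \tag{6}$$

Thus $\|\dot\theta\|\le\kappa\sigma\,\psi_B(s)(-\dot s)$. By Lemma 9, the length up to that time is at most $R$. So distance $R+1$ is never reached. ∎

**(a)** Choose $b$ such that $\mathbb P(\|u_0\|>b)\le\rho/2$ for large $M$. Theorem 11(a) gives a bound $B$ for all $\kappa\sigma^2$-descent curves that start in the ball of radius $b$. Put $R=\kappa\sigma C_0B$, and work on $E_M\cap\{\|u_0\|\le b\}$.

Consider a $\kappa$-descent path until it reaches distance $R+1$. We have $\|\dot u\|\le\sigma\|\dot\theta\|$, so (6) shows that its outputs form a $\kappa\sigma^2$-descent curve. Hence $\|u\|\le B$. Lemma 16 bounds the length by $R$, and (2) bounds $\Delta$.

**(b)** Let $O$ and $\kappa'$ be the open set and the constant in Theorem 11(b). The probability of $E_M\cap\{u_0\in O\}$ has a positive limit. On this event, let $u(t)$ be an unbounded $\kappa'$-descent curve from $u_0$.

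Freeze the hidden layers. The outputs are then a linear function $\Phi W$ of the last layer $W$, with $\Phi\Phi^\top=\Sigma_M\otimes I_Z$. The pseudoinverse satisfies $\|\Phi^+\|\le\sigma$. Set

$$W(t)=W_0+\Phi^+(u(t)-u_0).$$

This path has outputs $u(t)$. No hidden pre-activation vanishes, so $F$ is $C^1$ near the path and $\Delta$ is continuous along it. While $\Delta\le1$, we have $\|J\|^2\le\sigma^2/4+1\le\sigma^2$. Therefore

$$-\langle J^\top g,\dot\theta\rangle=-\langle g,\dot u\rangle\ge\frac{\|g\|\,\|\dot u\|}{\kappa'}\ge\frac{\|J^\top g\|\,\|\dot\theta\|}{\kappa'\sigma^2}.$$

Also $J^\top g\ne0$, because $\Phi^\top g\ne0$. So this is a $\kappa'\sigma^2$-descent path until $\Delta$ first equals $1$.

It remains to show that $\Delta$ reaches $1$. By (4), the weights of layer $H$ contribute to $\|J\|_F^2$ the quadratic form

$$q(W)=\frac1{M^2}\sum_{i,z,m}W_{zm}^2\,\phi'\big(h_m^H(x_i)\big)^2\,\|a^{H-1}(x_i)\|^2 .$$

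The range of $\Phi^+$ consists of the matrices $\sum_i\alpha_ia^H(x_i)^\top$ with $\alpha_i\in\mathbb R^Z$. Almost surely, $q$ is positive definite on this range. In the smooth case, $\phi'$ has only countably many zeros, so all coefficients of $q$ are almost surely positive. For ReLU, a neuron $m$ with $\phi'(h^H_m(x_i))=0$ for every $i$ also has $a_m^H(x_i)=0$ for every $i$, so column $m$ vanishes throughout the range.

Since $u(t)$ is unbounded, so is $\sqrt{q(W(t))}\ge\sqrt{q(W(t)-W_0)}-\sqrt{q(W_0)}$. Hence $\Delta$ reaches $1$. ∎

### A.6 Corollary 8 [Gradient descent]

Take $b$ and $R$ from the proof of Theorem 7(a), with $2\kappa$ in place of $\kappa$. Let $\beta>0$ be a Lipschitz constant of $\nabla L$ on the ball of radius $b+\sigma(R+1)$, and put $\eta=1/(6\kappa\sigma^2\beta)$. Join the iterates by segments, and stop this path if it reaches distance $R+1$ from $\theta_0$.

Write $v_k=J_k^\top g_k$. Let $v=J^\top\nabla L(u)$ be a gradient at a point of the $k$-th segment. By (2), for large $M$,

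$$\|v-v_k\|\le\|J-J_k\|\,\|g_k\|+\sigma^2\beta\eta\|v_k\|\le\frac{\|v_k\|}{3\kappa}.$$

If $v_k\ne0$, the unit vector $w=P_kv_k/\|P_kv_k\|$ satisfies $\langle v_k,w\rangle\ge\|v_k\|/\kappa$. It follows that

$$\langle v,w\rangle\ge\frac{2\|v_k\|}{3\kappa}\ge\frac{\|v\|}{2\kappa}.$$

The stopped path is thus a $2\kappa$-descent path. Its length is at most $R$, so it is never stopped. Finally, $\sum_k\eta_k\|g_k\|\le\kappa\sigma R$. If $\sum_k\eta_k=\infty$, the convergent sequence $g_k$ must tend to zero. ∎

### A.7 Theorem 12 [Exact condition for gradient flow]

For $\epsilon\le\sigma^{-2}$, call $u$ an *$\epsilon$-flow* if $\dot u=-K(t)\nabla L(u)$ almost everywhere, with $K(t)$ symmetric and $\|K(t)-K^*\|\le\epsilon$. We use three properties.

- The spectrum of $K(t)$ lies in $[\sigma^{-2},\sigma^2]$, so an $\epsilon$-flow is a $\sigma^4$-descent curve.
- Given a solution of (3) on $[0,T]$, Grönwall's inequality shows that $\epsilon$-flows with nearby starting point and small $\epsilon$ stay uniformly close to it on $[0,T]$.
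- For fixed $R$ and $\epsilon$ and large $M$, on $E_M$, the outputs of gradient flow form an $\epsilon$-flow while (1) holds. This is Lemma 4.

**(a)** We claim that, for each $b$, there are $\epsilon$ and $B$ such that every $\epsilon$-flow starting in the ball of radius $b$ stays in the ball of radius $B$. Lemma 16 with $\kappa=1$ then proves (a).

Suppose the claim fails. Then, for all large $j$, some $(1/j)$-flow $u^j$ starts in the ball of radius $b$ and reaches radius $j$. For integers $r$ with $b<r\le j$, let $p_j(r)$ be its first point of norm $r$. Along a diagonal subsequence, $p_j(r)\to p(r)$ for every $r$. Put $s(r)=L(p(r))$. By (5),

$$1\le\sigma^4\int_{L(p_j(r+1))}^{L(p_j(r))}\psi_{r+1}.$$

Since $\psi_{r+1}$ is integrable, $s(r+1)<s(r)$. Let $s_\infty\in[-\infty,\infty)$ be the limit of $s(r)$. By (F5), there is $r_0$ such that $(s_\infty,s(r_0)]$ contains no critical value.

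Let $\bar u$ solve (3) from $p(r_0)$. By hypothesis, $\|\bar u\|<r_1-1$ for some integer $r_1>r_0$. Thus $\bar u$ exists for all time and $\int\|\nabla L(\bar u)\|^2dt<\infty$, so its loss decreases to a critical value. This value is at most $s_\infty$. Hence $L(\bar u(T))<s(r_1)$ for some finite $T$.

By Grönwall's inequality, $u^j$ follows $\bar u$ for time $T$ after passing $p_j(r_0)$, with error $o(1)$. It therefore reaches loss $L(\bar u(T))+o(1)$ before it reaches radius $r_1$. This contradicts $L(p_j(r_1))\to s(r_1)$.

**(b)** Let $\bar u$ be an unbounded solution of (3), and put $b=\|\bar u(0)\|+1$. Given $R$, choose $T$ with $\|\bar u(T)\|>b+\sigma R+1$. By Grönwall's inequality, there are $\epsilon>0$ and a ball $O$ of radius at most $1$ around $\bar u(0)$ such that every $\epsilon$-flow from $O$ has norm greater than $b+\sigma R$ at time $T$.

The probability of $E_M\cap\{u_0\in O\}$ has a positive limit. On this event, suppose a maximal trajectory satisfies (1) throughout. Then it exists for all time, and its outputs form an $\epsilon$-flow of norm at most $b+\sigma R$. This is a contradiction. ∎

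### A.8 Proposition 13 [Losses without a minimiser]

Every critical value exceeds $\inf L$. By (F5), we can choose $c>\inf L$ below all of them.

For large $r$, a minimiser $u$ of $L$ over the ball of radius $r$ has loss below $c$, so it is not critical. It therefore lies on the boundary, and the first-order optimality condition gives $-\lambda u\in\partial L(u)$ for some $\lambda>0$. This pair has pull $1$, which proves the first statement.

Now let $\phi$ be ReLU. Homogeneity gives $f_z=\langle d^l,a^l\rangle$ for $1\le l\le H$. By (4) and the Cauchy–Schwarz inequality,

$$\|x\|\,\Big|\frac{f_z(x)}{\sqrt M}\Big|^H\le\prod_{l=1}^{H+1}\|\nabla_{W^l}f_z(x)\|_F\le\|J\|^{H+1} \tag{7}$$

for every training input $x$. This holds on the dense open set where the signs of the pre-activations are locally constant. Taking limits, it holds at every $\theta$ for some $J\in\partial F(\theta)$.

Work on $E_M\cap\{L(u_0)<c\}$, whose probability has a positive limit. Suppose that $\Delta\le2\sigma^{-2}$ along a maximal trajectory. Then $2\sigma^{-2}I\preceq JJ^\top\preceq\sigma^2I$ for every Clarke Jacobian along it. By (7), the outputs stay in a compact subset of $\{L\le c\}$, which may depend on $M$.

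On this set, $\|\nabla L\|$ is bounded above and bounded away from zero. So the trajectory exists for all time, and the loss decreases at least linearly in time. This is impossible on a compact set. ∎

### A.9 Proposition 14 [Kernel approximation for all time]

**(a)** The Jacobian estimate in A.1 does not use Assumption 3, so it also applies to the input $x$. With $g=\nabla L(u)$, we obtain, uniformly in time,

$$\frac d{dt}f(x;\theta)=-(K_x^*+o(1))g,\qquad\dot u=-(K^*+o(1))g .$$

The derivative of $f(x;\theta)-\mathcal I_u(x)$ therefore has norm $o(1)\|g\|$. This difference vanishes at $t=0$, and $\int\|g\|\,dt\le\sigma R$.

**(b)** Let $G$ be the set of starting points from which (3) converges to a local minimiser. Fix $\tau_0>0$ and $p\in G$, with limit $q$. Choose $\tau_1\le\tau_0$ such that $L\ge L(q)$ within distance $2\tau_1$ of $q$. With $B=\|q\|+2\tau_1$, choose $\zeta>0$ such that

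$$\sigma^4\int_{L(q)}^{L(q)+\zeta}\psi_B<\tau_1 .$$

By (5), an $\epsilon$-flow that enters the open set $\{\|u-q\|<\tau_1,\ L(u)<L(q)+\zeta\}$ stays within $2\tau_1$ of $q$ from then on. The kernel flow from $p$ lies in this set at some time $T$. By Grönwall's inequality, there are $\epsilon_p>0$ and a neighbourhood $O_p$ of $p$ such that every $\epsilon_p$-flow from $O_p$ stays within $\tau_1$ of it until time $T$, and lies in the set at time $T$. These flows are uniformly bounded, and any two of them are within $4\tau_0$ at all times.

Countably many sets $O_p$ cover $G$. Hence finitely many cover $G$ up to a set of arbitrarily small limiting probability for $u_0$. On their union, for large $M$, Lemma 16 bounds the length of gradient flow by a constant. Its outputs then form an $\epsilon_p$-flow for all time, so $\sup_t\|u(t)-\bar u(t)\|\le4\tau_0$. Apply (a) and take $\tau_0$ small. ∎

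### A.10 Proposition 15 [Classification of common losses]

By Theorem 11(b), a loss is pull-free if on each sublevel set there is a constant $C$ with

$$-\langle u,g\rangle\le C\|g\|\qquad\text{for all }g\in\partial L(u). \tag{8}$$

Suppose that, for a given $u$, a linear map $P$ satisfies $L(u'+tPu')\ge L(u')$ for all $u'$ near $u$ and all small $t\ge0$. Then $\langle\nabla L(u'),Pu'\rangle\ge0$ at nearby points of differentiability. Taking limits and convex combinations gives $\langle g,Pu\rangle\ge0$ for all $g\in\partial L(u)$. So (8) holds at $u$ with $C=\|u-Pu\|$.

**Item 1.** Let $P$ keep the rows whose norm at $u$ exceeds $\delta$, and set the others to zero. The loss is unchanged along $u'+tPu'$, and $\|u-Pu\|\le\delta\sqrt N$.

**Item 2.** In the normalised form, let $P$ keep the mean of every column, and also its centred part if that part has norm above $\delta$. Then argue as in item 1.

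In the idealised form, let $c_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $U^\top AU$. The gradient is $g=4AU(U^\top AU-I)$, so

$$-\langle U,g\rangle=4\sum_jc_j(1-c_j).$$

Only terms with $0<c_j<1$ are positive. For these, $c_j=(AUe_j)^\top A^+(AUe_j)$ implies

$$4c_j(1-c_j)\le4\sqrt{c_j}\,(1-c_j)\le\|A^+\|^{1/2}\|ge_j\| .$$

Summing gives (8) with $C=\sqrt{Z\|A^+\|}$.

**Item 3.** Let $P$ keep the pair $(X_j,Y_j)$ if both variances exceed $1$ at $u$. Otherwise let it replace both columns by the constant vector equal to the mean of $X_j$. Then $u'+tPu'$ dilates the pairs of the first kind, and shifts each remaining pair by a common constant. No term of the loss decreases.

On a sublevel set, $\|X_j-Y_j\|$ is bounded. In each pair of the second kind, one column has variance at most $1$. Both columns are therefore within bounded distance of the constant vector that replaces them, and $\|u-Pu\|$ is bounded.

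**Item 4.** Sublevel sets are bounded, so (8) is immediate.

**Item 5.** If $L$ is convex with minimiser $u^*$, then $\langle g,u-u^*\rangle\ge0$, so (8) holds with $C=\|u^*\|$. A homogeneous loss of positive degree that attains its infimum is non-negative, so we can take $P=I$.

**Linear contrastive losses.** In both cases, $\hat U$ ranges over an open set containing $0$. Since $A$ has a positive eigenvalue, the loss takes negative values. Every negative value can be lowered by multiplying $\hat U$ by a factor slightly above $1$. So the infimum is not attained, and Proposition 13 applies. ∎
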